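# How many skew-normal scale mixture components can the alternative have? Identifiability and exact minimax risk for the proportion of null genes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixture methods for differential gene expression rest on an estimate of the proportion $\pi_0$ of null genes. Oh and McLachlan (2026) combine a standard normal null with one skew-normal scale mixture whose scale distribution is unspecified. We determine how the information about $\pi_0$ depends on the number of such components. With one component, $\pi_0$ can be estimated from $N$ genes at the rate $N^{-1/2}$, uniformly over all nonnegative skewness parameters and all scale distributions. With two or more right-shifted components, of location at least $\Delta$ and total weight at most $\varepsilon$, the minimax absolute error is asymptotically equal to $\varepsilon\exp\{\Delta^2/4-\Delta\sqrt{(\log N)/\pi}\}$. Two components are exactly as difficult as an arbitrary right-shifted normal location–scale mixture, and a closed-form estimator attains the constant. When shifts occur in both directions and scales are bounded away from zero, $\pi_0$ is identifiable with one component on each side and is not identifiable with any more.

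***Keywords:*** Differential gene expression, Identifiability, Minimax risk, Null proportion, Semiparametric mixture models

## 1 Introduction

A gene-expression study reduces the evidence about each of $N$ genes to a $z$-score. In the empirical Bayes approach of Efron et al. (2001), the scores have density
$$f(z)=\pi_0\phi(z)+(1-\pi_0)f_1(z),$$
where $\phi$ is the standard normal density. Genes are selected by the local false discovery rate $\pi_0\phi(z)/f(z)$. Since $f$ can be estimated directly, the essential role of a model for $f_1$ is to determine $\pi_0$.

The models used for this purpose have become steadily more flexible. McLachlan et al. (2006) took $f_1$ to be normal, and Bordes et al. (2006) required only that it be symmetric. Oh and McLachlan (2026) allowed both skewness and heavy tails through a skew-normal scale mixture (SNSM) with an unspecified scale distribution. They expect this flexibility to offer protection against misspecification, and they note that left-shifted alternatives can be treated in the same way.

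It is not known how accurately $\pi_0$ can be estimated over their class. Nor is it known what happens when the non-null genes form more than one group, such as weak and strong effects or up- and down-regulated genes. We obtain the following answers, in which $\Delta$ bounds the locations away from zero and $\varepsilon$ bounds $1-\pi_0$.

| SNSM components in the alternative | Result for $\pi_0$ |
|---|---|
| one | minimax risk of order $N^{-1/2}$ |
| two or more, on one side | minimax risk $(1+o(1))\,\varepsilon\exp\{\Delta^2/4-\Delta\sqrt{(\log N)/\pi}\}$ |
| one on each side | identifiable if scales are bounded away from zero |
| three or more, on both sides | not identifiable |

Among one-sided models, that of Oh and McLachlan is thus the only one with a parametric rate. A second component makes the risk larger than every negative power of $N$. Further components on the same side cost nothing more, even in the leading constant.

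Section 2 describes earlier work. Section 3 states the theorems and constructs the estimators, and Section 4 discusses their scope. The appendices contain the proofs.

## 2 Literature Review

### 2.1 Semiparametric Skew-Normal Scale Mixtures

Let $Z_\lambda$ have the skew-normal density $2\phi(z)\Phi(\lambda z)$ of Azzalini (1985). An SNSM distribution (Branco and Dey, 2001) is the law of $\mu+\sigma Z_\lambda$, where $\sigma\sim G$ is positive and independent of $Z_\lambda$. If $W,W'$ are independent standard normal variables and $\delta=\lambda/\sqrt{1+\lambda^2}$, then
$$|Z_\lambda|\overset d=|W|,\qquad Z_\lambda\overset d=\delta|W'|+\sqrt{1-\delta^2}\,W.\tag{1}$$

Oh and McLachlan (2026) state identifiability and consistency under a linear independence condition, their Assumption (A1). Read literally, that condition fails, because the SNSM density is linear in $G$. Their argument uses only that $\phi$ lies outside the span of the right-shifted SNSM densities. Theorem 1 confirms this property and shows that it fails once both directions are allowed.

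Oh et al. (2026) give an identifiability result for any number of normal scale mixtures. They assume that the characteristic functions of distinct members have ratio tending to zero or infinity. We impose no such ordering. Nguyen and Nguyen (2026) and Le et al. (2026) relate non-identifiability of infinite mixtures to the differential equation satisfied by the kernel, which for the normal kernel is the heat equation.

### 2.2 Estimation of the Null Proportion

Without restrictions on $f_1$, the data determine only an upper bound for $\pi_0$ (Patra and Sen, 2016). For symmetric $f_1$, Bordes and Vandekerkhove (2010) obtain asymptotic normality under regularity conditions.

For normal location–scale mixtures, Jin and Cai (2007) introduced Fourier estimators that apply when the non-null variances are at least the null variance. Cai and Jin (2010) found the logarithmic minimax rates in that setting for smoothly distributed effects. The closest work to ours is that of Jin et al. (2009). They replaced the variance condition by the condition that non-null means exceed the null mean, and built consistent estimators from a generalized Fourier transform. The first assertion of Theorem 1(a) is essentially theirs. We know of no earlier determination of the minimax risk for $\pi_0$ in that model. Carpentier et al. (2021) treat a different one-sided problem, the estimation of the null mean.

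### 2.3 Analytic Tools

Mellin transforms are a standard device for scale mixtures; see Belomestny and Schoenmakers (2015). Our lower bound follows Cai and Jin (2010) in matching low frequencies over a heavy-tailed background, here on a logarithmic scale. Its exact constant comes from the interpolation formula behind the Bernstein–Szegő inequality (Boas, 1954, Chapter 11). The non-identifiability result adapts the moment method for controlling the heat equation from an interior point (Fattorini and Russell, 1971; Dolecki, 1973).

## 3 Proposed Method

### 3.1 Model Setup

We identify a measure with its distribution function. For a finite measure $H$ on $(0,\infty)$, let
$$S_{\mu,\lambda}[H]=\int\operatorname{Law}(\mu+\sigma Z_\lambda)\,dH(\sigma).$$
The mass of $H$ is the weight of the component, and its normalization is the scale distribution $G$. The scores $Z_1,\dots,Z_N$ are independent with distribution
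$$F=\pi_0\Phi+\sum_j S_{\mu_j,\lambda_j}[H_j].\tag{2}$$
Following the sign convention of Oh and McLachlan (2026), a component is *right-shifted* if $\mu>0,\lambda\ge0$, and *left-shifted* if $\mu<0,\lambda\le0$. We use two kinds of model.

- $\mathcal M(K_-,K_+)$ consists of the laws (2) with at most $K_-$ left-shifted and $K_+$ right-shifted components.
- $\mathcal M(0,\infty)$ consists of all laws $\pi_0\Phi+\int\mathcal N(\mu,\sigma^2)\,dQ(\mu,\sigma)$ with $Q$ a measure on $(0,\infty)^2$.

By (1), $\mathcal M(0,\infty)$ contains every $\mathcal M(0,K)$. The model of Oh and McLachlan is $\mathcal M(0,1)$. One of their regularity conditions is used below, and only in Theorem 1(b).

**Assumption (A2).** Each $H_j$ is supported in $[\ell,\infty)$ for some $\ell>0$, which need not be known.

**Theorem 1.**

*(a) The proportion $\pi_0$ is identifiable in $\mathcal M(0,\infty)$. In $\mathcal M(0,1)$, so is $(\mu,\lambda,G)$ whenever $\pi_0<1$.*

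*(b) In $\mathcal M(1,1)$ under (A2), $\pi_0$ and the parameters of every component of positive weight are identifiable.*

*(c) Let $\mu_1<0<\mu_3$ and $0<\ell<1$. For almost every $\mu_2\in(\mu_1,\mu_3)$ there are bounded functions $h_1,h_2,h_3$ such that*
$$\Phi=\sum_{j=1}^3\int_{\ell^2}^1\mathcal N(\mu_j,v)\,h_j(v)\,dv.\tag{3}$$

*Consequently, for finite $K_-\le K_+$ and under (A2), $\pi_0$ is identifiable in $\mathcal M(K_-,K_+)$ if and only if $K_-=0$ or $K_+=1$.*

*Proof.* See Appendix A. ∎

**Remark 1.** The failure in (c) occurs at ordinary distributions. Suppose that $\pi_0>0$ and that the alternative has three Student $t$ or Laplace components at such locations. Their variance-mixing densities are bounded below on $[\ell^2,1]$. By (3), the same $F$ then has a three-component representation with any null proportion close to $\pi_0$.

To measure accuracy, fix $\Delta>0$, $D\ge2\Delta$ and $\varepsilon\in(0,1]$, and define
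$$R_N(K)=\inf_{\hat\pi_0}\ \sup_F\ \mathbb E_F|\hat\pi_0-\pi_0|.$$
The supremum is over $F\in\mathcal M(0,K)$ with $1-\pi_0\le\varepsilon$ and all locations in $[\Delta,D]$. For $K=\infty$, the condition on locations is only that $Q$ be carried by $\{\mu\ge\Delta\}$.

### 3.2 Minimum Distance Estimation for One Component

**Theorem 2.** *There is a constant $C=C(\Delta,D)$ such that all $F,F'\in\mathcal M(0,1)$ with locations in $[\Delta,D]$ satisfy*
$$|\pi_0-\pi_0'|\le C\sup_z|F(z)-F'(z)|.\tag{4}$$
*Moreover, $R_N(1)\asymp N^{-1/2}$. The rate is attained by fitting $F$ to the empirical distribution function by minimum Kolmogorov distance.*

*Proof.* See Appendix B. ∎

**Remark 2.** No condition is placed on $G$ or on $\lambda\ge0$. In particular, (4) holds near a normal alternative. There the skew-normal information matrix is singular, and $\lambda$ cannot be estimated faster than $N^{-1/6}$ (Hallin and Ley, 2014). This singularity does not affect $\pi_0$.

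**Remark 3.** Collect the values $\pi_0'$ of all models within $\{\log(2/a)/(2N)\}^{1/2}$ of the empirical distribution function. By Massart (1990), this set has coverage at least $1-a$ for every $N$. By (4), its diameter is $O(N^{-1/2})$.

### 3.3 A Closed-Form Estimator for Several Components

For real $m$ and $\tau$, put
$$\psi_{m,\tau}(z)=(m-z)^{i\tau}\mathbf 1\{z<m\},\qquad b_\tau=\int\psi_{\Delta,\tau}(z)\phi(z)\,dz.$$
With $T_N=(2/\pi)\log N$, we propose
$$\hat\pi_0=\operatorname{Re}\Big\{\frac1{Nb_T}\sum_{j=1}^N\psi_{\Delta,T}(Z_j)\Big\},\qquad T=T_N-T_N^{1/4}.\tag{5}$$
This estimator requires no model fitting and does not depend on $K$, $D$ or $\varepsilon$. Let
$$\omega_N=\exp\Big\{\frac{\Delta^2}4-\Delta\sqrt{\frac{\log N}{\pi}}\Big\}.$$

**Theorem 3.** *For every $2\le K\le\infty$,*
$$R_N(K)=(1+o(1))\,\varepsilon\,\omega_N,$$
*and the estimator (5) attains this risk.*

*Furthermore, there are $F_{0,N}\in\mathcal M(0,1)$ and $F_{1,N}\in\mathcal M(0,2)$, within the classes defining $R_N$, whose null proportions differ by $(2+o(1))\varepsilon\omega_N$ and for which the total variation distance between $F_{0,N}^{\otimes N}$ and $F_{1,N}^{\otimes N}$ tends to zero. The additional component of $F_{1,N}$ is $\mathcal N(2\Delta,1)$, with weight tending to zero.*

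*Proof.* See Appendix C. ∎

**Remark 4.** The accuracy in Theorem 2 rests on an assumption that the data cannot confirm. No goodness-of-fit test of $\mathcal M(0,1)$ has asymptotic power above its level against $F_{1,N}$. Yet under $F_{1,N}$, the confidence set of Remark 3 has coverage at most $a+o(1)$. At the location $\Delta=1.645$ used in the simulations of Oh and McLachlan (2026), $\omega_N$ is about $0.13$ for $N=5000$ and $0.06$ for $N=10^6$.

**Remark 5.** The slow rate does not depend on very small scales. For $\ell<1$, construct the pair in Theorem 3 with $\Delta/\sqrt{1-\ell^2}$ in place of $\Delta$. Multiply each observation by $\sqrt{1-\ell^2}$ and add independent $\mathcal N(0,\ell^2)$ noise. The new pair has locations $\Delta$ and $2\Delta$, satisfies (A2), and is no easier to distinguish.

**Remark 6.** The tail-area false discovery rate at a fixed threshold $z$ is $\pi_0\{1-\Phi(z)\}/\{1-F(z)\}$. When $\varepsilon<1$, its denominator is bounded below and is estimable at the rate $N^{-1/2}$. Its minimax risk therefore also has order $N^{-1/2}$ for $K=1$ and order $\omega_N$ for $K\ge2$.

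## 4 Discussion

Unknown skewness and unknown tails within one component cost nothing in the rate for $\pi_0$. A second location on the same side costs as much as an arbitrary right-shifted normal mixture. An analysis that relies on the parametric rate therefore needs outside grounds for treating the non-null genes as one group. Without such grounds, (5) is asymptotically minimax. For signed scores, $\mathcal M(1,1)$ is the largest identifiable two-sided model of the form (2).

Some questions remain. We prove identifiability for $\mathcal M(1,1)$ but no rate. The constant in (4) comes from a compactness argument and is not explicit. Under a fixed lower bound on the scales, Remark 5 gives the order of $\log R_N$ but not the exact risk. We also do not show that the maximum likelihood estimator attains the rate of Theorem 2, although (4) reduces this to a rate for its fitted distribution function. The results assume independent scores and a standard normal null.

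## Appendix A: Proof of Theorem 1

Throughout the appendices, $c$ and $C$ denote positive constants that may change between lines. Put
$$M(\tau)=\mathbb E|W|^{i\tau}=\frac{2^{i\tau/2}\,\Gamma\{(1+i\tau)/2\}}{\sqrt\pi},\qquad |M(\tau)|^2=\frac1{\cosh(\pi\tau/2)}\quad(\tau\in\mathbb R).$$

**Lemma 1.** *If $\mu\ge m$, then $|\mathbb E\psi_{m,\tau}(\mu+\sigma W)|\le|M(\tau)|/2$. If $\mu>m$, the left side is $o(|M(\tau)|)$ as $\tau\to\infty$.*

*Proof.* Realize $\mu+\sigma W$ as a Brownian motion started at $\mu$ and observed at time $\sigma^2$. Let $U$ be its hitting time of $m$. The strong Markov property gives
$$\mathbb E\psi_{m,\tau}(\mu+\sigma W)=\tfrac12M(\tau)\,\mathbb E\big[(\sigma^2-U)^{i\tau/2};\,U<\sigma^2\big].$$
This proves the bound. If $\mu>m$, then $U$ has a density and the Riemann–Lebesgue lemma applies. ∎

### Part (a)

By Lemma 1 and dominated convergence, $2M(\tau)^{-1}\int\psi_{0,\tau}\,dF\to\pi_0$. Hence $F$ determines $\pi_0$.

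The Fourier transform of $S_{\mu,\lambda}[H]$ is $e^{i\mu t}\{A(t)+iB(t)\}$, where
$$A(t)=\int e^{-\sigma^2t^2/2}\,dH(\sigma),\qquad B(t)=\sqrt{\tfrac2\pi}\,t\int\!\!\int_0^\delta\sigma e^{-(1-x^2)\sigma^2t^2/2}\,dx\,dH(\sigma).\tag{6}$$
Since $A>0$, its continuous argument is $\mu t+O(1)$, which determines $\mu$. Then $A$ determines $H$. The fraction of mass below $\mu$ is $1/2-\pi^{-1}\arctan\lambda$, which determines $\lambda$.

### Part (b)

Define the *order* of a function by $\operatorname{ord}P=\liminf_{t\to\infty}\{-2t^{-2}\log|P(t)|\}$. A *transform* is a function $t^j\int e^{-vt^2/2}\,d\rho(v)$, with $j\in\{0,1\}$ and $\rho$ a real signed measure on $(0,\infty)$, that converges absolutely for $t>0$. We use three facts.

1. The order of a nonzero transform is $\inf\operatorname{supp}\rho$. This is the classical relation between the decay of a Laplace transform and its support.

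2. Let $H\ne0$ be signed, with $\inf\operatorname{supp}H=\ell>0$. Then $\operatorname{ord}A=\ell^2$ in (6), and $\operatorname{ord}B=(1-\delta^2)\ell^2$ if $\delta\neq0$. Indeed, the measure defining $B$ is a convolution in $\log v$, and left endpoints of supports add under convolution (Titchmarsh, 1926).

3. Multiplying a transform $P$ by $\sin(\omega t+\varphi)$, $\omega\ne0$, preserves its order. Otherwise the order would rise by more than some $3\epsilon>0$. Then $P$ would have order at least $\operatorname{ord}P+2\epsilon$ at points farther than $e^{-\epsilon t^2/2}$ from the zeros of the sine. Since $\operatorname{ord}P'\ge\operatorname{ord}P$, the mean value theorem would give order at least $\operatorname{ord}P+\epsilon$ at the remaining points, a contradiction.

Call a function *definite* if it equals $\pm(1+o(1))$ times the transform of a nonzero positive measure.

**Lemma 2.** *Let $P_1,\dots,P_r$ be definite, and let $t_n=t_0+nh$ with $h>0$. Let $c_k\in\mathbb C$ and $\theta_k\in\mathbb R$. Suppose that the $c_k$ belonging to any one value of $\theta_k$ modulo $2\pi$ are linearly independent over $\mathbb R$. Then $\sum_kc_ke^{in\theta_k}P_k(t_n)$ has order $a=\min_k\operatorname{ord}P_k$ along $(t_n)$.*

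*Proof.* The order is clearly at least $a$. Discard the terms of larger order and write the others as $\pm(1+o(1))\exp\{-at^2/2+g_k(t)\}$, with
$$g_k(t)=j_k\log t+\log\int e^{-(v-a)t^2/2}\,d\rho_k(v).$$
The mean of $v-a$ under the tilted measure tends to zero. Therefore $g_k'=o(t)$ and $g_k''\ge-o(1)$, and so $\int_R^{2R}|g_k''|=o(R)$.

It follows that there are intervals, moving to infinity and with lengths tending to infinity, on which every $g_k$ is within $o(1)$ of an affine function. Shorten them by a factor of at most $r$ and pass to a subsequence, so that one affine function, say the first, is the largest throughout.

A nonpositive affine function on an interval of half-length $L$ has absolute slope at most $1/L$ times its absolute central value. Let $t_n$ be a grid point nearest the centre. Along a further subsequence, we therefore have
$$\exp\{g_k(t_{n+l})-g_1(t_{n+l})\}\to p_k\in[0,1]\quad\text{for each fixed }l\in\mathbb Z,$$
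with $p_1=1$, and also $e^{in\theta_k}\to u_k$. The sum at $t_{n+l}$, divided by $|P_1(t_{n+l})|$, tends to $\sum_k\pm p_kc_ku_ke^{il\theta_k}$. By the independence hypothesis, this is nonzero for some $l$. Since $-2t^{-2}\log|P_1(t)|\to a$, the lemma follows. ∎

Take two representations of the same $F$, the second marked by primes. If a component is absent, give it zero mixing measure and the location and skewness of its counterpart. Call a side *shared* if its two locations agree.

On a shared side, the two Fourier transforms differ by $e^{i\mu t}(P+iQ)$, where $P=A-A'$ and $Q=B-B'$.

- If $\lambda=\lambda'$, fact 2 applied to $H-H'$ shows that $Q=0$ or $\operatorname{ord}P>\operatorname{ord}Q$.
- If $\lambda\ne\lambda'$ and the supports of $H,H'$ have different infima, then $P$ is definite.
- If $\lambda\ne\lambda'$ and the infima agree, then $Q$ is definite, because the sign convention forces $\delta^2\ne\delta'^2$.

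In every case the difference can be written as $u(t)\{V(t)+iY(t)\}$. Here $u(t)$ is $e^{i\mu t}$ or $ie^{i\mu t}$, the functions $V,Y$ are transforms, and $Y$ is either definite or *subordinate*. Subordinate means that $Y=0$ or $\operatorname{ord}Y>\operatorname{ord}V$.

*Neither side is shared.* Equality of the Fourier transforms is then a vanishing sum of definite terms. Each frequency carries at most one real and one imaginary coefficient. This contradicts Lemma 2 with $t_0=0$ and small $h$.

*Exactly one side is shared.* By reflection, suppose it is the right side. Then $V+iY$ is a nonempty sum of definite terms as above, with frequencies among the distinct negative numbers $-\mu_+$, $\mu_--\mu_+$ and $\mu_-'-\mu_+$. Lemma 2, applied to its real and imaginary parts, gives $\operatorname{ord}V=\operatorname{ord}Y<\infty$. Thus $Y$ is not subordinate, so it is definite. The identity for $Y$ now contradicts Lemma 2, with $Y$ itself as a term of frequency zero.

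*Both sides are shared.* With $E(t)=(\pi_0'-\pi_0)e^{-t^2/2}$, we have
$$u_+(V_++iY_+)+u_-(V_-+iY_-)=E.\tag{7}$$
Let $a$ be the smallest order among $Y_+,Y_-,E$. Multiply (7) by $\bar u_\mp$ and take imaginary parts. Fact 3 then gives $\operatorname{ord}V_\pm\ge a$.

Suppose that $a<\infty$. Every subordinate $Y_\pm$ then has order greater than $a$. Choose a progression of step $\pi/(\mu_+-\mu_-)$ on which $u_-(t_n)=(-1)^nu_+(t_n)$. There (7) gives
$$Y_+(t_n)+(-1)^nY_-(t_n)=E(t_n)\operatorname{Im}\bar u_+(t_n).$$
The frequencies are $0$, $\pi$ and $\pm\pi\mu_+/(\mu_+-\mu_-)$. They are distinct modulo $2\pi$ because $\mu_-<0<\mu_+$. By Lemma 2, the definite terms together have order $a$, so the subordinate terms cannot cancel them.

Hence $a=\infty$, and $E=Y_\pm=V_\pm=0$. The null proportions and the component measures agree. The argument of part (a) identifies their parameters.

### Part (c)

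Let $L=\mu_3-\mu_1$, $\gamma_k=k^2\pi^2/(2L^2)$ and $e_k(x)=\sqrt{2/L}\,\sin\{k\pi(x-\mu_1)/L\}$. Brownian motion started at $x\in(\mu_1,\mu_3)$ and killed at the endpoints has transition density
$$p_v(x,z)=\sum_ke^{-\gamma_kv}e_k(x)e_k(z).$$
Its exit through $\mu_j$, $j=1,3$, has a bounded density in time,
$$q_j(x,s)=\sum_kc_{jk}e_k(x)e^{-\gamma_ks},\qquad c_{jk}=O(k).$$
By the strong Markov property,
$$\mathcal N(x,v)=p_v(x,z)\,dz+\sum_{j=1,3}\int_0^v\mathcal N(\mu_j,w)\,q_j(x,v-w)\,dw.\tag{8}$$

Put $\theta=(1-\ell^2)/2$. By Fattorini and Russell (1971), there are real $\varphi_k\in L^2(0,\theta)$ such that $\int_0^\theta\varphi_k(s)e^{-\gamma_ls}\,ds=\mathbf 1\{k=l\}$ and $\|\varphi_k\|_2\le C_\epsilon e^{\epsilon\gamma_k}$ for every $\epsilon>0$. By the Borel–Cantelli lemma, almost every $\mu_2$ satisfies $|e_k(\mu_2)|\ge ck^{-2}$ for all $k$. For such $\mu_2$, the series
$$\varphi=\sum_k\frac{\gamma_ke^{-2\theta\gamma_k}}{1-e^{-\theta\gamma_k}}\,\frac{e_k(0)}{e_k(\mu_2)}\,\varphi_k$$
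converges in $L^2$. The function $h_2(v)=(\mathbf 1_{[0,\theta]}*\varphi)(v-\ell^2)$ is bounded, is supported in $[\ell^2,1]$, and satisfies
$$e_k(\mu_2)\int e^{-\gamma_kv}h_2(v)\,dv=e_k(0)e^{-\gamma_k}\qquad(k\ge1).\tag{9}$$

Apply (8) to $\mathcal N(0,1)-\int\mathcal N(\mu_2,v)h_2(v)\,dv$. The killed densities cancel by (9). What remains is $\sum_{j=1,3}\int_0^1\mathcal N(\mu_j,w)h_j(w)\,dw$, where
$$h_j(w)=q_j(0,1-w)-\int_w^1q_j(\mu_2,v-w)h_2(v)\,dv.$$
These functions are bounded. For $w<\ell^2$, they vanish by the series for $q_j$ and (9). This proves (3).

Finally, take $\pi_0\in(0,1)$ and three symmetric components at $\mu_1,\mu_2,\mu_3$, with variance-mixing densities that are positive constants on $[\ell^2,1]$ and zero elsewhere. For small $|s|$, subtract $sh_j$ from these densities and add $s$ to $\pi_0$. This leaves $F$ unchanged. Choosing $\mu_2>0$ shows that $\pi_0$ is not identifiable in $\mathcal M(1,2)$, or in any larger model. ∎

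## Appendix B: Proof of Theorem 2

Index the skew-normal law by $\alpha=\arctan\lambda\in[0,\pi/2)$. In this appendix $Z_\alpha$, $\Phi_\alpha$ and $\phi_\alpha$ denote the variable, its distribution function and its density. The formulas of Owen (1956) and Craig (1991) give
$$\Phi_\alpha(x)=\Phi(x)-\frac1\pi\int_0^\alpha e^{-x^2\sec^2\beta/2}\,d\beta,\qquad\Phi_\alpha(-x)=\frac1\pi\int_\alpha^{\pi/2}e^{-x^2\sec^2\beta/2}\,d\beta,\tag{10}$$
the second for $x\ge0$.

Suppose that (4) fails. Dividing by $|\pi_0-\pi_0'|$, we obtain a sequence of parameters along which
$$S_{\mu,\lambda}[H]-S_{m,\lambda'}[H']\to\pm\Phi\quad\text{uniformly}.\tag{11}$$
The positive measures $H,H'$ may have unbounded masses. We suppress the sequence index and pass to subsequences freely. By symmetry, assume $d=m-\mu\ge0$, and let $m\to m_\infty$. Put
$$\eta=\alpha-\alpha',\qquad w(\sigma)=|\eta|+\min(d/\sigma,1).$$

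**Step 1: eliminating $H'$.** By Craig's formula, for $y>0$,
$$\phi_{\alpha'}(-y)=\frac1\pi\int_0^{\pi/2}2\phi\big(y\sqrt{1+\lambda'^2\sec^2\beta}\big)\,d\beta.$$
Integration gives $\Phi_{\alpha'}(-y)=\int2\Phi(-ry)\,d\kappa(r)$, where $\kappa$ is a positive measure on $[1,\infty)$ of mass $\Phi_{\alpha'}(0)\le1/2$. For a signed measure $\nu$ and $y\ge0$, define
$$\mathcal A\nu(y)=\nu\{z\le m-y\}-\int\nu\{|z-m|\ge ry\}\,d\kappa(r).$$
This operator has norm at most $3$ for the supremum norm of distribution functions. By (1), it annihilates every $S_{m,\lambda'}[\,\cdot\,]$. Thus (11) implies
$$g(y):=\int J(y/\sigma,d/\sigma)\,dH(\sigma)=\pm\mathcal A\Phi(y)+o(1)\tag{12}$$
uniformly in $y\ge0$, where
$$J(u,a)=\Phi_\alpha(a-u)-\int\{\Phi_\alpha(a-ru)+1-\Phi_\alpha(a+ru)\}\,d\kappa(r).$$
In particular, $g$ is uniformly bounded on $[0,\infty)$. We also have
$$J(u,0)=-\frac1\pi\int_{\alpha'}^\alpha e^{-u^2\sec^2\beta/2}\,d\beta,\qquad\partial_aJ=\phi_\alpha(a-u)+\int\{\phi_\alpha(a+ru)-\phi_\alpha(a-ru)\}\,d\kappa(r).\tag{13}$$

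Let $v=m_\infty-\Delta/2$ and $\Sigma=\{y\in\mathbb C:|\operatorname{Im}y|\le\operatorname{Re}y-v\}$. Eventually $d\le v$. For $y\in\Sigma$, $r\ge1$ and $0\le s\le d$, the points $ry\pm s$ then lie in the sector $|\arg z|\le\pi/4$. On this sector and its negative, $\Phi_\alpha$ and $\phi_\alpha$ are bounded uniformly in $\alpha$. Hence (13) gives
$$|J(y/\sigma,d/\sigma)|\le Cw(\sigma)\qquad(y\in\Sigma\cup[0,\infty)).\tag{14}$$

**Step 2: a polynomial bound.** We claim that $g=h+o(1)$ on $(v,\infty)$, where $h$ is holomorphic inside $\Sigma$ and $|h(y)|\le C|y|^2$ uniformly along the sequence. By (14), it is sufficient that $\int w\,dH=O(1)$.

Write $a=d/\sigma$, and note that
$$J(0,a)=\Phi_\alpha(a)-\Phi_{\alpha'}(0)\ge\Phi(a)-\tfrac12-\eta/\pi.\tag{15}$$

*Case 1: $\eta\le0$ or $d=0$.* Then $J(0,a)$ has constant sign and $|J(0,a)|\ge cw$. Since $g(0)=O(1)$, the claim follows.

In the remaining cases $\eta,d>0$, and
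$$J(0,a)\ge cw\qquad\text{whenever }a\ge2\eta.\tag{16}$$
For $a\le2$ this follows from (15) and $\Phi(a)-1/2\ge0.23a$. For $a\ge2$ it follows from $\Phi_\alpha(a)\ge\mathbb P(|W|\le2)>0.9$.

*Case 2: $\alpha$ is bounded away from zero.* The event $|Z_\alpha|\ge r(u+a)$ implies $|Z_\alpha-a|\ge ru$. Therefore
$$J(u,a)\le\Phi_\alpha(a-u)-\Phi_{\alpha'}(-u-a).$$
Put $\beta_0=(\alpha+\alpha')/2$ and $\rho=(\eta/8)\tan\beta_0$. Since $\eta/2\le\pi/2-\beta_0\le\cot\beta_0$, we have $\rho\le1/4$. For $\alpha\le\beta<\pi/2$,
$$\log\frac{\sec\beta}{\sec(\beta-\eta/2)}\ge\frac\eta2\tan\beta_0=4\rho\ge\log\frac{1+\rho}{1-\rho}.$$
The second formula in (10) now gives $\Phi_\alpha\{-(1-\rho)u\}\le\Phi_{\beta_0}\{-(1+\rho)u\}$. Taking $u=a/\rho$, we obtain
$$J(a/\rho,a)\le-\frac\eta{2\pi}e^{-u^2\sec^2\beta_0}=-\frac\eta{2\pi}\exp\Big\{-\Big(\frac{8a}{\eta\sin\beta_0}\Big)^2\Big\}.$$
This is negative for every $\sigma$, and at most $-cw$ when $a\le2\eta$. Thus $g(d/\rho)=O(1)$ bounds the integral of $w$ over $\{a\le2\eta\}$. Then $g(0)=O(1)$, (14) and (16) bound it over the complement.

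*Case 3: $\alpha\to0$.* Put $b=\sqrt{2/\pi}$. The ratio $\mathbb EZ_\beta/\operatorname{sd}(Z_\beta)$ increases in $\beta$ and has derivative $b$ at zero. We can therefore choose $\sigma_0,\sigma_0'>0$ so that $\mu+\sigma_0Z_\alpha$ and $m+\sigma_0'Z_{\alpha'}$ have the same mean and variance. Then $d/\sigma_0=(b+o(1))\eta$. The common mean is $m+o(\sigma_0)$, and the common standard deviation is $(1+o(1))\sigma_0$.

Use the variables $x=y/\sigma_0$ and $t=\sigma/\sigma_0$, and set $j(x,t)=J(y/\sigma,d/\sigma)/\eta$. As $\alpha,a\to0$, the function $\phi_\alpha(a+\cdot)$ tends to the even function $\phi$ in the Schwartz space. Hence (13) gives
$$j(x,t)\to j_0(x,t)=\frac1\pi\Big(\frac1t-1\Big)e^{-x^2/(2t^2)}.\tag{17}$$
The convergence includes two derivatives in $t$, and is uniform over $x\ge0$ and $t\ge t_0$ for every $t_0>0$.

The limit vanishes at $t=1$, so we need the next term there. Let $\tilde\Phi_\beta$ be the distribution function of the standardized $Z_\beta$. Near $\beta=0$, its derivatives in $\beta$ are bounded uniformly in the argument. Its third cumulant is $6\gamma\beta^3+O(\beta^5)$ with $\gamma=(4-\pi)b^3/12>0$, and the higher terms of its log characteristic function are $O(\beta^4)$. Taylor's formula therefore gives $\partial_\beta\tilde\Phi_\beta=-3\gamma\beta^2\phi''+O(\beta^3)$ uniformly.

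Consequently, the two matched distribution functions differ at $m+\sigma_0x$ by $-\gamma(\alpha^3-\alpha'^3)\{\phi''(x)+o(1)\}$, uniformly in $x\in\mathbb R$. The operator $\mathcal A$ annihilates the second law, and $\phi''$ is even. It follows that
$$j(x,1)=-\zeta\{\phi''(x)+o(1)\},\qquad\zeta=\gamma(\alpha^3-\alpha'^3)/\eta>0,\qquad\zeta\to0.\tag{18}$$

Define $\Psi(t)=\theta j(0,t)-j(1,t)$, with $\theta$ chosen so that $\Psi'(1)=0$. By (17), $\theta\to e^{-1/2}$ and
$$\Psi(t)\to\frac1\pi\Big(\frac1t-1\Big)\big(e^{-1/2}-e^{-1/(2t^2)}\big).$$
The limit is positive for $t\ne1$ and at infinity, and has positive second derivative at $1$. Since $\phi''(0)<0=\phi''(1)$, (18) gives $\Psi(1)\ge c\zeta$.

For $t\le t_0$, (13) gives $|j(1,t)|\le Ct^{-1}e^{-1/(8t^2)}$. If $t_0$ is small, (16) applies and the term $\theta j(0,t)$ dominates. With $I=[1/2,2]$, we conclude that
$$\eta\Psi\ge cw\quad(t\notin I),\qquad\Psi\ge c\{\zeta+(t-1)^2\}\quad(t\in I).$$
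Since $\eta\int\Psi\,dH=\theta g(0)-g(\sigma_0)=O(1)$, this yields
$$\int_{t\notin I}w\,dH=O(1),\qquad\eta\int_{t\in I}\{\zeta+(t-1)^2\}\,dH=O(1).\tag{19}$$

The part of $g$ from $t\notin I$ is bounded on $\Sigma$ by (14). In the remaining part, expand $j(x,t)$ about $t=1$ with a second-order integral remainder. By (18) and (19), the constant and remainder terms contribute $O(1)$. Evaluate at $x=0$, where $\partial_tj(0,1)\to-1/\pi$. This shows that $\eta\int_{t\in I}(t-1)\,dH=O(1)$ as well.

We may therefore replace $j(x,1)/\zeta$, $\partial_tj$ and $\partial_t^2j$ by their limits, at a total cost of $o(1)$ for real $y$. The result is a signed mixture, of bounded total variation, of the functions $(y/\sigma)^{2k}e^{-y^2/(2\sigma^2)}$ with $k\le2$. On $\Sigma$ we have $\operatorname{Re}y^2\ge v|y|$, so these functions are bounded by $C|y|^k$ uniformly in $\sigma$. This proves the claim.

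**Step 3: the contradiction.** Let $\kappa\to\kappa_\infty$ vaguely on $[1,\infty)$. For $y>0$, $\mathcal A\Phi(y)$ converges to
$$g_\infty(y)=\Phi(m_\infty-y)-\int\{\Phi(m_\infty-ry)+\Phi(-m_\infty-ry)\}\,d\kappa_\infty(r).$$
This function is continuous on $\Sigma$ and holomorphic inside it. By (12), Step 2 and Montel's theorem, $|g_\infty(y)|\le C|y|^2$ on $\Sigma$.

Take $y=v+(1+i)s$ with $s\to\infty$, and use $\Phi(-z)\sim\phi(z)/z$ as $\operatorname{Re}z\to\infty$. Then $|\Phi(m_\infty-y)|\asymp e^{\Delta s/2}/s$, while $\Phi(-m_\infty-ry)$ stays bounded. Moreover,
$$\Big|\frac{\Phi(m_\infty-ry)}{\Phi(m_\infty-y)}\Big|\le C\exp\big[s(r-1)\{m_\infty-(r+1)v\}\big].$$
Since $2v\ge m_\infty$, this ratio is bounded, and it tends to zero for $r>1$. Hence
$$g_\infty(y)/\Phi(m_\infty-y)\to1-\kappa_\infty\{1\}\ge\tfrac12.$$
So $g_\infty$ grows exponentially, a contradiction. This proves (4).

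**Step 4: the risk.** Choose a fitted distribution whose Kolmogorov distance from the empirical distribution function is within $1/N$ of the infimum. It can be chosen measurably from a countable dense subset of the model. By the triangle and Dvoretzky–Kiefer–Wolfowitz inequalities, its expected distance from $F$ is $O(N^{-1/2})$, uniformly in $F$. Now (4) gives the upper bound. The regular parametric submodel $\pi_0\Phi+(1-\pi_0)\mathcal N(\Delta,1)$ gives the lower bound. ∎

## Appendix C: Proof of Theorem 3

For $\operatorname{Re}s>-1$, let $X(s)=\mathbb E|\Delta+W|^s/\mathbb E|W|^s$.

**Lemma 3.** *The function $X$ extends to an entire function $\prod_k(1+s/a_k)$ with all $a_k>0$. As $|s|\to\infty$,*
$$e^{\Delta^2/4}X(s)=\cosh(\Delta\sqrt s)+O\big(|s|^{-1/2}e^{\Delta|\operatorname{Re}\sqrt s|}\big).\tag{20}$$

*Proof.* Let $u(x)=\mathbb E|x+W|^s/\mathbb E|W|^s$. The function $v^{s/2}u(x/\sqrt v)$ solves the heat equation $\partial_v=\frac12\partial_x^2$, so $u''+xu'=su$. Thus $V=e^{x^2/4}u$ satisfies
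$$V''=(s+\tfrac12+\tfrac14x^2)V,\qquad V(0)=1,\quad V'(0)=0.$$
The solution is entire in $s$. Variation of constants and Gronwall's inequality give (20), so $X$ has order $1/2$ as an entire function. If $V(\Delta)=0$, multiplying the equation by $\bar V$ and integrating over $[0,\Delta]$ shows that $s$ is real and negative. Since $X(0)=1$, Hadamard's theorem gives the product. ∎

In particular, $|X(i\tau)|\ge1$ for real $\tau$, and
$$2|X(iT)|=(1+o(1))/\omega_N\qquad\text{for }T=T_N\pm T_N^{1/4}.\tag{21}$$

**Upper bound.** Splitting $\mathbb E|\Delta-W|^{iT}$ according to the sign of $\Delta-W$ gives
$$M(T)X(iT)=b_T+\mathbb E\psi_{\Delta,T}(2\Delta+W).$$
By Lemma 1, $|b_T|\ge|M(T)|\{|X(iT)|-1/2\}>0$. The same lemma gives
$$\Big|\int\psi_{\Delta,T}\,dF-\pi_0b_T\Big|\le\varepsilon|M(T)|/2$$
throughout the class defining $R_N(\infty)$. Since $|\psi_{\Delta,T}|\le1$,
$$\mathbb E|\hat\pi_0-\pi_0|\le\frac{\varepsilon+2\sqrt{\cosh(\pi T/2)/N}}{2|X(iT)|-1}.$$
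For $T=T_N-T_N^{1/4}$, the square root tends to zero. By (21), the bound is $(1+o(1))\varepsilon\omega_N$.

The lower bound uses the following interpolation result, in which $\|\cdot\|$ is the total variation norm.

**Lemma 4.** *For every $T>0$ there is a real signed measure $\xi$ on $\mathbb R$ with $\|\xi\|=|X(iT)|$ and*
$$\int e^{i\tau x}\,d\xi(x)=X(i\tau)\qquad(|\tau|\le T).$$

*Proof.* For $0<\beta<\pi/2$, expand $(\cos\beta+iy\sin\beta)e^{-i\beta y}$ in a Fourier series on $[-1,1]$. This gives Boas's formula
$$\cos\beta+iy\sin\beta=\sum_{l\in\mathbb Z}(-1)^l\frac{\sin^2\beta}{(\beta+l\pi)^2}\,e^{i(\beta+l\pi)y}\qquad(|y|\le1).$$
Taking $y=1$ shows that the absolute values of the coefficients sum to one. Now take $\tan\beta=T/a_k$ and $y=\tau/T$, and divide by $\cos\beta$. We obtain a real measure $\xi_k$ of norm $|1+iT/a_k|$ whose Fourier transform is $1+i\tau/a_k$ on $[-T,T]$.

By Lemma 3, the convolutions $\xi_1*\dots*\xi_n$ have norm at most $|X(iT)|$. Let $\xi$ be a vague limit point. Testing against Fourier transforms of smooth functions supported in $(-T,T)$ shows that $\xi$ has the stated transform there. Continuity extends this to the endpoints. The value at $T$ forces $\|\xi\|=|X(iT)|$. ∎

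**Lower bound.** Take $T=T_N+T_N^{1/4}$ and $L=|X(iT)|$, and let $\xi=\xi^+-\xi^-$ be the Jordan decomposition of the measure in Lemma 4. Since $X(0)=1$, the masses of $\xi^\pm$ are $(L\pm1)/2$. Let $q$ be the standard Cauchy density, and let $B$ be the probability density
$$B=\tfrac12\big(q+q*|\xi|/L\big).$$
For a measure $\rho$ on $\mathbb R$, write $\mathcal S[\rho]=\int\mathcal N(\Delta,e^{2x})\,d\rho(x)$. For large $N$, put $p=(\varepsilon-1/T)/(L+1)>0$ and
$$F_{0,N}=(1-\varepsilon)\Phi+\mathcal S[2p\xi^++B/T],$$
$$F_{1,N}=(1-\varepsilon+p)\Phi+p\,\mathcal N(2\Delta,1)+\mathcal S[2p\xi^-+B/T].$$
Both have mass one and lie in the required classes. By (21), their null proportions differ by $p=(2+o(1))\varepsilon\omega_N$.

Let $g$ and $k$ be the densities of $\log|\Delta+W|$ and $\log|W|$. Their Fourier transforms are $M(\tau)X(i\tau)$ and $M(\tau)$. The signed measure
$$F_{1,N}-F_{0,N}=p\{\Phi+\mathcal N(2\Delta,1)\}-2p\,\mathcal S[\xi]$$
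is symmetric about $\Delta$. Its image under $z\mapsto\log|z-\Delta|$ has density $2p(g-k*\xi)$, whose Fourier transform vanishes on $[-T,T]$.

Multiply the transforms of $g$ and $k$ by a smooth even cutoff that is $0$ for $|\tau|\le T-1$ and $1$ for $|\tau|\ge T$, with derivatives bounded uniformly in $T$. Call the resulting functions $g^\sharp$ and $k^\sharp$. Then $g-k*\xi=g^\sharp-k^\sharp*\xi$.

In the strip $|\operatorname{Im}\tau|\le1/2$, for large $|\tau|$, Stirling's formula and (20) give
$$|M(\tau)|\le C|\tau|e^{-\pi|\tau|/4},\qquad|X(i\tau)|\le Ce^{\Delta\sqrt{|\tau|/2}}.$$
By Cauchy's estimates, the same bounds hold for the first two derivatives on the real line. Fourier inversion, with two integrations by parts, yields
$$|k^\sharp|\le\epsilon_Tq,\qquad|g^\sharp|\le L\epsilon_Tq,\qquad\epsilon_T=CTe^{-\pi T/4}.$$
As $pL\le1$, it follows that $|2p(g-k*\xi)|\le4\epsilon_TB$.

The law $F_{0,N}$ dominates $\mathcal S[B/T]$, which is symmetric about $\Delta$ and has image density $k*B/T$. Since $k*q\ge cq$, we also have $k*B\ge cB$. Therefore
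$$\chi^2(F_{1,N},F_{0,N})\le T\int\frac{(4\epsilon_TB)^2}{k*B}\le CT^3e^{-\pi T/2}=o(1/N).$$
The total variation distance between the $N$-fold products thus tends to zero. The two-point inequality gives
$$R_N(2)\ge(1-o(1))\,p/2=(1-o(1))\,\varepsilon\omega_N.$$
Since $R_N(2)\le R_N(K)\le R_N(\infty)$ for $K\ge2$, the theorem follows. ∎
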